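# A Short Proof of a Corrected Risk Bound for Amortized Structural Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized structural variational inference (ASVI) fits a dependent approximation to a latent posterior through one shared inference map. The main theorem of Fan et al. (2026) bounds its Rényi risk by an amortization gap plus a variational gap. We show that this theorem is false as printed, so it has no proof at full strength. We then give a short proof of a corrected version, using only the inequalities of Jensen and Markov. The argument yields a risk bound with no moment assumptions. It also yields the published conclusion, with the published constants and probability, under either of two conditions on the complete-data likelihood ratio, provided the neighborhoods are not too small. One condition is an estimate that the original proof uses without justification. The other is a Rényi neighborhood condition, which we verify for state-space models.

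## 1 INTRODUCTION

Variational inference (VI) replaces a posterior by the best member of a tractable family. Amortized VI restricts that family further, since one function of the data must produce all the local variational parameters. This raises a basic question. If the family approximates the latent posterior well at the true parameter, does the procedure estimate that parameter well?

Fractional posteriors are a convenient setting for this question. Following the information-theoretic approach of Zhang (2006), Bhattacharya et al. (2019) bounded their Rényi risk by a PAC-Bayes inequality. Alquier and Ridgway (2020) and Yang et al. (2020) extended the inequality to variational approximations, the latter allowing latent variables. Wang et al. (2022) studied structured families for state-space models.

Fan et al. (2026, Theorem 1) state an extension to amortized families. Their proof, the only one we know of, starts from the inequality of Yang et al. (2020). It introduces an auxiliary latent distribution and compares it with the amortized one through the Hölder, Cauchy–Schwarz and Pinsker inequalities and a three-term decomposition. It then estimates a mean and a variance.

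A separate line of work compares three distributions through *weak triangle inequalities* for Rényi divergences (Mironov, 2017, Proposition 11). A version for the Kullback–Leibler (KL) divergence follows from the Donsker–Varadhan inequality; see, for example, Chen et al. (2026, Lemma B.8). Rényi divergences of order above one also appear in the prior mass condition of Zhang and Gao (2020). These tools are not ours. Our observation is that one such change of measure replaces the entire comparison above, and produces exactly the published coefficient on the amortization gap.

Our contributions are as follows.

1. We give a self-contained two-step proof of a risk bound for an arbitrary amortized family. Under explicit additional hypotheses, it gives the conclusion of Fan et al. (2026) with unchanged constants.
2. We verify such hypotheses for state-space models and obtain a remainder of order $\log n/n$.
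3. We prove that the printed statement needs additional hypotheses. It fails for every choice of its two constants, even with independent observations and a Gaussian variational family.

Section 2 fixes the setting. Section 3 states the published claim and our results, and Section 4 presents the counterexamples. All proofs are in the supplementary materials.

## 2 AMORTIZED STRUCTURAL VARIATIONAL INFERENCE

The observations $X=(X_1,\dots,X_n)$ and latent variables $Z=(Z_1,\dots,Z_n)$ have joint law $\mathsf P_\theta$ with density

$$p_\theta(x,z)=p_\lambda(z)\prod_{i=1}^n p_\mu(x_i\mid z_i),\qquad \theta=(\mu,\lambda).$$

Write $p_\theta(x)$ for the marginal density and $\Pi=P_\mu\otimes P_\lambda$ for the prior. Probabilities and unmarked expectations refer to a true parameter $\theta^*$. The true latent posterior is $\pi^*=p_{\theta^*}(\cdot\mid X)$.

Let $\mathcal Q$ be the set of latent distributions $q_{\gamma(X)}$ produced by the admissible inference maps $\gamma$. Our upper bounds use no property of this set. For $\alpha\in(0,1)$, the objective of Fan et al. (2026, Appendix B) is

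$$\Psi(\nu,q)=\int J_\theta(q)\,\nu(d\theta)+\frac1\alpha\mathrm{KL}(\nu\|\Pi),\qquad J_\theta(q)=\int q(z)\log\frac{q(z)\,p_{\theta^*}(X)}{p_\theta(X,z)}\,dz. \tag{1}$$

Let $(\hat\nu,\hat q)$ minimize $\Psi$ over $q\in\mathcal Q$ and all $\nu$ with $\mathrm{KL}(\nu\|\Pi)<\infty$. As in that paper, the minimizer and the quantities below are taken to be measurable.

The Rényi divergence of order $a$ is $D_a(p\|p')=(a-1)^{-1}\log\int p^a(p')^{1-a}$. The *variational risk* is

$$R=\frac1n\int D_\alpha\big(p_\theta(x)\,\|\,p_{\theta^*}(x)\big)\,\hat\nu(d\theta).$$

## 3 THEORETICAL RESULTS

We first recall the two gaps. Fix $D>1$, radii $\varepsilon_\lambda,\varepsilon_\mu\in(0,1)$ and scale factors $f_\lambda(n),f_\mu(n)>0$. Put $V(p\|p')=\int p\log^2(p/p')$.

**Definition 1.** *The amortization gap is $\Delta_{\rm A}^2=n^{-1}\inf_{q\in\mathcal Q}\mathrm{KL}(q\|\pi^*)$.*

**Definition 2.** *Let $B$ be the set of $(\mu,\lambda)$ such that, for both $H=\mathrm{KL}$ and $H=V$,*

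$$H(p_{\lambda^*}\|p_\lambda)\le f_\lambda(n)\varepsilon_\lambda^2,\qquad \max_i\,\mathbb E\,H\big(p_{\mu^*}(\cdot\mid Z_i)\,\|\,p_\mu(\cdot\mid Z_i)\big)\le f_\mu(n)\varepsilon_\mu^2 .$$

*Set $s=f_\lambda(n)\varepsilon_\lambda^2+nf_\mu(n)\varepsilon_\mu^2$ and $b=-\log\Pi(B)$. The variational gap is $\Delta_{\rm V}^2=(D\alpha s+b)/n$.*

The printed definition conditions the emission density on $X_i$. We read this as $Z_i$, as Fan et al. do in the proof of their Corollary 1.

**Published claim** (Fan et al., 2026, Theorem 1). *With probability at least $1-5/\{(D-1)^2s\}$, one has $R\le(D\alpha\Delta_{\rm A}^2+\Delta_{\rm V}^2)/(1-\alpha)$. Equivalently,*

$$n(1-\alpha)R\le D\alpha n\Delta_{\rm A}^2+D\alpha s+b. \tag{2}$$

To state the corrected result, let $\beta=D/(D-1)$ and define

$$F_\theta(z)=\log\frac{p_{\theta^*}(X,z)}{p_\theta(X,z)},\qquad G_\theta=(D-1)\log\int e^{F_\theta/(D-1)}\,d\pi^*.$$

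We write $\|F_\theta\|_\infty$ for the norm in $L^\infty(\pi^*)$.

**Theorem 1.** *Let $B$ and $s$ be as in Definition 2, or more generally any fixed measurable set and any positive number. Suppose $b=-\log\Pi(B)<\infty$. Put $\rho=\Pi(\cdot\mid B)$ and $G=\int G_\theta\,\rho(d\theta)$. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

$$n(1-\alpha)R\le D\alpha n\Delta_{\rm A}^2+\alpha G+b+\log(1/\zeta). \tag{3}$$

*Moreover:*

*(a) If $\mathbb E\|F_\theta\|_\infty^2\le2s$ for all $\theta\in B$, then (2) fails with probability at most $4/(D^2s)+e^{-\alpha Ds/4}$.*

*(b) If $D_\beta(\mathsf P_{\theta^*}\|\mathsf P_\theta)\le s$ for all $\theta\in B$, then (2) fails with probability at most $2e^{-\kappa s}$, where $\kappa=\alpha(D-1)/\{1+\alpha(D-1)\}$.*

*In particular, the published claim holds under (a) when $s\ge16/\alpha^2$, and under (b) when $s\ge(D+1/\alpha)^2$.*

The hypothesis in (a) is an inequality asserted in the proof of Lemma 4.1 of Fan et al. (2026). It is presented there as a consequence of Definition 2, which it is not. Part (a) shows that once this inequality is assumed, the rest of that lemma and the variance calculations are unnecessary.

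Part (b) allows unbounded likelihood ratios and gives an exponentially small failure probability. It replaces the four constraints of Definition 2 by a single constraint on the complete-data law. Neither part restricts the dependence among the latent variables.

We now apply the theorem to a state-space model with $\theta\in\mathbb R^d$. Let $K_\theta(\cdot\mid z)$ be the law of $(Z_i,X_i)$ given $Z_{i-1}=z$. We include the law of $(Z_1,X_1)$ by means of a dummy initial state.

**Corollary 1.** *Suppose that the kernels and prior do not depend on $n$. Suppose also that, on a ball centered at $\theta^*$, the prior has a density bounded away from zero and*

$$\sup_z D_\beta\big(K_{\theta^*}(\cdot\mid z)\,\|\,K_\theta(\cdot\mid z)\big)\le C_0\|\theta-\theta^*\|. \tag{4}$$

*There are constants $C,C'$, independent of $n$, $\zeta$ and $\mathcal Q$, with the following properties for $n\ge2$. For $\zeta\in(0,1)$, with probability at least $1-2\zeta$,*

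$$R\le\frac{D\alpha}{1-\alpha}\Delta_{\rm A}^2+\frac{C\log(n/\zeta)}{n}.$$

*Furthermore, the published claim, with the neighborhoods of Definition 2, holds whenever $s\ge C'\log n$.*

Since $D_\beta$ is at most the supremum of the log density ratio, (4) holds if the log density of $K_\theta$ is Lipschitz in $\theta$ near $\theta^*$, uniformly in its other arguments. This covers the Gaussian kernels truncated to fixed boxes in Fan et al. (2026, Corollary 1), for a bounded emission function and positive true variances. Condition (4) also holds for the untruncated AR(1) model of their Section 4.3, where its left side is $\beta(\theta-\theta^*)^2/(2\sigma^2)$. We make no claim about their separate network approximation rate for $\Delta_{\rm A}^2$.

## 4 COUNTEREXAMPLES

Each example isolates a different step of the original proof. Throughout, $\lambda$ is known, $f_\lambda(n)=n$, $f_\mu(n)=1$ and $\varepsilon_\lambda=\varepsilon_\mu=\varepsilon$. Thus $s=2n\varepsilon^2$.

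### 4.1 Independent latent variables

Moments under $\pi^*$ do not control expectations under a distribution that is only close to $\pi^*$ in KL divergence. To exploit this, let $\phi$ be the standard normal density and $h(z)=e^{|z|^3}$. Consider

$$Z_i\overset{\rm iid}{\sim}g,\qquad g(z)\propto\phi(z)e^{-\eta z^4},$$

$$X_i\mid Z_i\sim\mathcal N(m_\mu(Z_i),1),\qquad m_\mu(z)=\mu+\mu(1-\mu)_+\,h(z).$$

Take $\mu^*=0$ and the uniform prior on $[0,2]$. Let $\mathcal Q$ be a structured Gaussian family, in which $Z_1$ and each $Z_i\mid Z_{i-1}$ are nondegenerate Gaussians. The class of inference maps is arbitrary, provided it contains the constant maps that give i.i.d. Gaussians.

**Proposition 1.** *Fix any $\alpha\in(0,1)$, $D>1$ and $0<\eta\le(1-\alpha)/(12D)$, and let $\varepsilon=n^{-1/4}$. For every data set,*

$$R\ge\alpha/2,\qquad \Delta_{\rm A}^2\le3\eta,\qquad \Delta_{\rm V}^2=O(n^{-1/2}).$$

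*Hence (2) fails with probability one for all large $n$, although the claimed failure probability tends to zero. For each large $n$, the claim also fails if $h$ is replaced by $\min(h,M)$ with $M$ large enough.*

Because $\eta$ can be arbitrarily small, larger universal constants cannot repair the claim. The bounded variant shows that the failure does not depend on infinite values of the objective.

### 4.2 Dependent latent variables

The claim can fail even when the amortization gap is zero. Let $Z_1=\dots=Z_n=U$ with $U\sim\mathrm{Bernoulli}(w)$, which is a Markov chain that never moves. For $\mu=(\mu_0,\mu_1)$, let $X_i\mid U\sim\mathcal N(\mu_U,1)$. Take $\mu^*=(0,4)$ and the uniform prior on $\mu'=(0,6)$ and $\mu''=(1,5)$. Let $\mathcal Q$ consist of all laws of $U$, so that $\Delta_{\rm A}=0$.

**Proposition 2.** *Fix any $\alpha\in(0,1)$ and $D>1$. Let $w=(1-\alpha)/(64D)$ and $\varepsilon^2=8w$. Then (2) fails with probability at least $w-o(1)$, whereas the claimed failure probability is $O(1/n)$.*

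Here the log-likelihood ratio has variance of order $n^2$. Equation (36) in the supplement of Fan et al. (2026) requires order $n$.

### 4.3 Small neighborhoods

The term $\log(1/\zeta)$ appears in equation (24) of that supplement but not in the final bound. It cannot always be absorbed. Take $n=1$, a constant latent variable, $X\sim\mathcal N(\mu,1)$ and $\mu^*=0$. Let the prior be uniform on $\{0,a\}$, where $a=2/\sqrt{\alpha(1-\alpha)}$.

**Proposition 3.** *For $D=s^{-2/3}$ and all small $\varepsilon$, the hypotheses of both (a) and (b) hold, but the published claim fails.*

Thus the last sentence of Theorem 1 needs some restriction on $s$.

## 5 CONCLUSION & DISCUSSION

The risk of ASVI is controlled by two changes of measure, one in the latent variables and one in the parameter. The first costs $D$ times the amortization gap, plus the logarithm of an exponential moment of the complete-data log-likelihood ratio. The neighborhoods of the published theorem do not control that moment, and the theorem is false in its printed generality. When the moment is controlled and $s$ is not too small, the published conclusion follows with its constants intact. The remaining task for a particular architecture is to bound $\Delta_{\rm A}^2$.

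# Supplementary Materials

## A Proof of Theorem 1

If $\mathrm{KL}(Q\|P)<\infty$ and $\int e^u\,dP<\infty$, then $u_+$ is $Q$-integrable and

$$\int u\,dQ\le\mathrm{KL}(Q\|P)+\log\int e^u\,dP. \tag{5}$$

This is the Donsker–Varadhan inequality. It is Jensen's inequality for the logarithm of $e^u/(dQ/dP)$ under $Q$.

**Step 1: The gap bounds the objective.** By Bayes' rule and (5) with $u=F_\theta/(D-1)$,

$$J_\theta(q)=\mathrm{KL}(q\|\pi^*)+\int F_\theta\,dq\le D\,\mathrm{KL}(q\|\pi^*)+G_\theta$$

whenever the right side is finite. Integrate against $\rho$, use $\mathrm{KL}(\rho\|\Pi)=b$, and take the infimum over $q\in\mathcal Q$. This gives

$$\alpha\Psi(\hat\nu,\hat q)\le D\alpha n\Delta_{\rm A}^2+\alpha G+b. \tag{6}$$

**Step 2: The objective bounds the risk.** This is the standard PAC-Bayes argument credited in Section 1. Put

$$L_\theta=\log\frac{p_{\theta^*}(X)}{p_\theta(X)},\qquad r_\theta=-\log\mathbb E\,e^{-\alpha L_\theta},\qquad W=\int_{\{r_\theta<\infty\}} e^{r_\theta-\alpha L_\theta}\,\Pi(d\theta).$$

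Then $J_\theta(q)=L_\theta+\mathrm{KL}(q\|p_\theta(\cdot\mid X))\ge L_\theta$. So (5) with $u=r_\theta-\alpha L_\theta$ gives

$$n(1-\alpha)R=\int r_\theta\,d\hat\nu\le\alpha\int L_\theta\,d\hat\nu+\mathrm{KL}(\hat\nu\|\Pi)+\log W\le\alpha\Psi(\hat\nu,\hat q)+\log W .$$

Since $\mathbb EW\le1$, we have $W\le1/\zeta$ with probability at least $1-\zeta$. Together with (6), this proves (3).

**Part (a).** We have $G\le S:=\int\|F_\theta\|_\infty\,d\rho$, and $\mathbb ES^2\le2s$ by Jensen's inequality. Markov's inequality gives

$$\mathbb P(G>3Ds/4)\le\frac{32}{9D^2s}\le\frac4{D^2s}.$$

Now apply (3) with $\zeta=e^{-\alpha Ds/4}$.

**Part (b).** Drawing $X$ from the true model and then $Z$ from $\pi^*$ produces the law $\mathsf P_{\theta^*}$. Since $\beta-1=1/(D-1)$, Jensen's inequality gives

$$\mathbb E\,e^{G/(D-1)}\le\int\mathbb E\,e^{G_\theta/(D-1)}\,d\rho=\int e^{D_\beta(\mathsf P_{\theta^*}\|\mathsf P_\theta)/(D-1)}\,d\rho\le e^{s/(D-1)}.$$

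Hence $G\le s+(D-1)\log(1/\zeta)$ with probability at least $1-\zeta$. By (3), with probability at least $1-2\zeta$,

$$n(1-\alpha)R\le D\alpha n\Delta_{\rm A}^2+\alpha s+b+\{1+\alpha(D-1)\}\log(1/\zeta). \tag{7}$$

The choice $\zeta=e^{-\kappa s}$ gives (2).

**The published probability.** Use $e^{-y}\le y^{-2}$. If $s\ge16/\alpha^2$, then $e^{-\alpha Ds/4}\le1/(D^2s)$. If $s\ge(D+1/\alpha)^2$, then $\kappa^2s\ge(D-1)^2$, so $2e^{-\kappa s}\le2/\{(D-1)^2s\}$.

**Infinite values.** The integral $\int e^{-L_\theta}d\Pi$ has mean at most one, so it is almost surely finite. By (5), the negative part of $L_\theta$ is then integrable under every admissible $\nu$. Both $J_\theta(q)$ and $G_\theta\ge J_\theta(\pi^*)$ are at least $L_\theta$. Thus $\Psi$ and $G$ are well defined in $(-\infty,\infty]$.

If the right side of (6) is infinite, (3) is trivial. Otherwise $L_\theta<\infty$ for $\hat\nu$-almost every $\theta$. Since $r_\theta=\infty$ forces $L_\theta=\infty$ almost surely, Fubini's theorem and $\hat\nu\ll\Pi$ show that such $\theta$ carry no $\hat\nu$-mass. This justifies omitting them from $W$. ∎

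## B Proof of Corollary 1

Let $r$ be the radius of the given ball, and let $B$ be the concentric ball of radius $r/n$. Then $b\le d\log n+O(1)$.

In the integral defining $D_\beta(\mathsf P_{\theta^*}\|\mathsf P_\theta)$, integrate out $(z_n,x_n),\dots,(z_1,x_1)$ in turn, as in Mironov (2017, Proposition 1). For $\theta\in B$, condition (4) bounds each resulting factor by $e^{(\beta-1)C_0r/n}$. Therefore $D_\beta(\mathsf P_{\theta^*}\|\mathsf P_\theta)\le C_0r$ on $B$, and (7) gives the first assertion.

Now let $s$ and $b$ be those of Definition 2, and take $\zeta=1/\{(D-1)^2s\}$. If $s\ge C'\log n$ with $C'$ large enough, then $\zeta<1$ and $C\log(n/\zeta)\le D\alpha s$. Since $b\ge0$, the first assertion implies (2) with probability at least $1-2/\{(D-1)^2s\}$. ∎

## C Proofs of Propositions 1–3

For two unit-variance normal distributions whose means differ by $m$,

$$\mathrm{KL}=m^2/2,\qquad V=m^2+m^4/4,\qquad D_\alpha=\alpha m^2/2. \tag{8}$$

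### C.1 Proof of Proposition 1

**The gaps.** Under $\mu^*=0$, the observations are independent of $Z$, so $\pi^*=g^{\otimes n}$. Hence

$$\Delta_{\rm A}^2\le\mathrm{KL}(\phi\|g)=3\eta+\log\int\phi(z)e^{-\eta z^4}dz\le3\eta.$$

For $\mu\in[0,1]$ we have $0\le m_\mu\le\mu(1+h)$, and $\int h^4g<\infty$. By (8), both emission averages in Definition 2 are at most a constant times $\mu^2$. Thus $B\supset[0,c\varepsilon]$ for some $c>0$, and $b=O(\log n)$. Since $s=2\sqrt n$, we get $\Delta_{\rm V}^2=O(n^{-1/2})$. The claimed bound on $R$ is therefore at most $\alpha/4+o(1)$.

**The risk.** In this model, (1) becomes

$$\Psi(\nu,q)+\frac12\sum_iX_i^2=\mathrm{KL}(q\|g^{\otimes n})+\frac12\sum_i\mathbb E_{\nu\otimes q}\big(X_i-m_\mu(Z_i)\big)^2+\frac1\alpha\mathrm{KL}(\nu\|\Pi). \tag{9}$$

Every nondegenerate Gaussian gives $h^2$ infinite expectation. A finite objective therefore forces $\nu((0,1))=0$. Since $\nu\ll\Pi$, it forces $\nu([1,2])=1$.

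On $[1,2]$ we have $m_\mu\equiv\mu$, so (9) separates into a function of $q$ and a function of $\nu$. A minimizer with finite objective exists. By the chain rule for KL, we may take $\hat q$ to be the product of copies of the Gaussian closest to $g$. The optimal $\hat\nu$ is a normal distribution truncated to $[1,2]$. Finally, (8) gives

$$R=\frac\alpha2\int\mu^2\,d\hat\nu\ge\frac\alpha2 .$$

**Bounded $h$.** Replace $h$ by $h_M=\min(h,M)$. The bounds on the gaps hold uniformly in $M$. Fix $n$ so large that the claimed risk bound is below $\alpha/3$ and the claimed failure probability is below $1/2$.

Fix $X$, and for each $M$ take any pair $(\nu_M,q_M)$ whose objective is within $1$ of the infimum. Testing (9) with the uniform law on $[1,2]$ and $\phi^{\otimes n}$ shows that its three nonnegative terms at $(\nu_M,q_M)$ are bounded uniformly in $M$. We use them in turn.

* Let $\mathcal N(t,\sigma^2)$ be the law of $Z_1$ under $q_M$. The first term is at least $(t^2+\sigma^2)/2-\log\sigma-O(1)$, so $(t,\log\sigma)$ stays in a compact set. These normal densities have a common lower bound $c_1e^{-c_2z^2}$. By monotone convergence, $\mathbb E_{q_M}h_M(Z_1)^2\to\infty$.
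* The bound on the second term keeps $\mathbb E_{q_M}h_M(Z_1)^2\cdot\int\mu^2(1-\mu)_+^2\,d\nu_M$ bounded. Hence $\nu_M([\delta,1-\delta])\to0$ for each $\delta\in(0,1/2)$.
* The set $A=[0,\delta)\cup(1-\delta,1)$ has prior mass $\delta$. Applying (5) to $u=\log(1/\delta)\mathbf 1_A$ gives $\nu_M(A)\le\{\mathrm{KL}(\nu_M\|\Pi)+\log2\}/\log(1/\delta)$. The bound on the third term makes this small as $\delta\to0$, uniformly in $M$.

It follows that $\nu_M([1,2])\to1$, so $\liminf_{M\to\infty}R\ge\alpha/2$ for every $X$. By Fatou's lemma, the probability that (2) fails tends to one as $M\to\infty$. ∎

### C.2 Proof of Proposition 2

By (8), the two emission averages at $\mu'$ are $2w$ and $8w$. Thus $\mu'\in B$ and $b\le\log2$. Since $s=16wn$, the claimed bound on $R$ tends to $16D\alpha w/(1-\alpha)=\alpha/4$.

Let $\bar X$ be the sample mean. Up to a term that depends only on $X$,

$$\Psi(\nu,q)=\frac n2\,\mathbb E_{\nu\otimes q}(\bar X-\mu_U)^2+\mathrm{KL}\big(q\|\mathrm{Bernoulli}(w)\big)+\frac1\alpha\mathrm{KL}(\nu\|\Pi).$$

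The last two terms are bounded uniformly in $n$, $\nu$ and $q$.

With probability $w$ the true state is $1$, and then $\bar X\to4$ almost surely. Among the four available means $0,6,1,5$, the unique closest to $4$ is $5$, which belongs to $\mu''$. Hence $\hat\nu(\{\mu''\})\to1$ on this event.

Each coordinate of $\mu''$ differs from each coordinate of $\mu^*$ by at least $1$. Subadditivity of $y^\alpha$ and $y^{1-\alpha}$, together with (8), gives

$$\int p_{\mu''}(x)^\alpha\,p_{\mu^*}(x)^{1-\alpha}\,dx\le4e^{-n\alpha(1-\alpha)/2}.$$

Therefore $\liminf_nR\ge\alpha/2$ on an event of probability $w$. Fatou's lemma completes the proof. ∎

### C.3 Proof of Proposition 3

Since $a^2/2\ge8>\varepsilon^2$, we have $B=\{0\}$ and $b=\log2$. On $B$ we have $F_\theta=0$, so both hypotheses hold. Also $\Delta_{\rm A}=0$.

The minimizer has odds $\hat\nu(\{a\})/\hat\nu(\{0\})=e^{\alpha a(X-a/2)}$. On the event $\{X\ge a/2\}$, it follows from (8) that

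$$(1-\alpha)R=2\hat\nu(\{a\})\ge1.$$

The right side of (2) is $\alpha s^{1/3}+\log2$, which is less than $1$ for small $s$. So (2) fails with probability at least $\mathbb P(X\ge a/2)$, a positive number independent of $s$. The claimed failure probability is $5/\{(s^{-2/3}-1)^2s\}$, which tends to zero with $s$. ∎
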